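# The Price of Beating Chance in Local PageRank Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many queries does it take to rank $k$ nodes of an $n$-node directed graph by PageRank slightly better than by guessing? Bressan, Peserico and Pretto proved that success probability $1/k!+\delta$ requires $\Omega(\delta n)$ queries if the graph can only be explored locally, and $\Omega(\delta n^{2/3})$ if random jumps are allowed. We show that both bounds are far from tight for small $\delta$, and we determine how far they can be raised. We fix $k$, the damping factor $\alpha$ and the tolerance for ties, let the algorithm know $n$, and count the queries of its longest execution. With local queries only, the optimal cost is
$$n\cdot\exp\Big(-\sqrt{\tfrac23\ln\tfrac1\alpha\,\ln\tfrac1\delta}\,\Big)$$
up to a factor polylogarithmic in $1/\delta$, for all $\delta$ between $n^{-\Theta(\log n)}$ and a small constant. With jumps, it is $\min\{\delta n,(\delta n^2)^{1/3}\}$ up to a factor $n^{o(1)}$, for all $\delta$ between $1/n$ and a small constant. The lower bounds cover every type of local (respectively, local or global) query, and the algorithms use neighbourhood queries (respectively, neighbourhood queries and jumps).

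## 1 Introduction

Suppose a crawler must order $k$ nodes of a large graph by PageRank, with a query budget too small to do so reliably. A guess is right with probability at least $1/k!$. What *advantage* $\delta$ over this probability can the crawler guarantee? Bressan, Peserico and Pretto [5] gave two answers, for nodes of score about $p$. An algorithm confined to local queries needs $\Omega(\delta n)$ of them, whatever $p$ is [5, Theorem 8]. An algorithm that can also jump to random nodes needs $\Omega(\delta\min\{1/p,n^{2/3}\})$ queries [5, Theorem 10]. We strengthen both bounds and give algorithms that almost match the new ones. Throughout, $k$, the damping factor $\alpha$ and the separation $\epsilon$ are constants, $n$ is known, and the budget must be respected in every execution.

For local queries, the advantage decays faster than any power of the explored fraction of the graph. With a budget $q$ such that $\sqrt n\le q=o(n)$, the best advantage that can be guaranteed on all graphs is
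$$\exp\Big(-\big(\tfrac32+o(1)\big)\frac{\ln^2(n/q)}{\ln(1/\alpha)}\Big).$$
For example, $n^{0.99}$ local queries guarantee an advantage of only $n^{-\Theta(\log n)}$, where the earlier bound allowed $n^{-0.01}$. Every inverse-polynomial advantage therefore costs $n^{1-o(1)}$ queries. In the other direction, any constant fraction of the graph is enough for a constant advantage. We also determine how this trade-off depends on $p$.

For models with global queries, we raise the lower bound to $\min\{\delta/p,(\delta n^2)^{1/3}\}$, up to a factor $e^{O(\sqrt{\ln(1/\delta)})}$. This is optimal within $n^{o(1)}$ for $\delta$ between $p$ and a small constant. At $\delta=n^{-1/2}$ and $p=\Theta(1/n)$, for instance, the earlier bound is $\Omega(n^{1/6})$ and the true cost is $n^{1/2\pm o(1)}$.

**Motivations and Related Work.** A lower bound for constant advantage says that cheap algorithms are unreliable. A lower bound for small advantage says that, in the worst case, their answers are almost uncorrelated with the truth.

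Bar-Yossef and Mashiach [3] proved the first lower bounds for local PageRank approximation. The general exploration models we use, and the two bounds we improve, are from [5]. Its authors later gave an $\tilde O(n^{2/3})$-query algorithm based on jumps and neighbourhood queries [6], which settles the case of constant advantage up to logarithmic factors. For queries that reveal one arc at a time, Wang et al. [15] and Thorup et al. [13] determined the worst-case complexity, while Thorup and Wang [12] and Bertram et al. [4] studied instance optimality. These later works concern constant or high success probability. To our knowledge, the dependence on $\delta$ in [5] had not been improved.

Our lower bounds start from the idea of [5] of hiding one influential parent among many weak ones; we make the algorithm win a sequence of such searches. To multiply success probabilities in the presence of jumps, we use the direct product argument for decision trees with a separate budget per instance [10, 11], in martingale form (see [7]).

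Our algorithms use the subgraph decomposition of [6], a relative of the invariant of Andersen et al. [1]. Learning outdegrees from the neighbourhoods of random nodes is also in the spirit of [6], although we must do it without jumps. Randomized backward propagation appears in [13, 14], and we analyse ours with the size-biasing method of Lyons, Pemantle and Peres [9]. Our algorithm with jumps adapts the bidirectional scheme of Lofgren et al. [8] and the walk sampling of [2].

**Organization of the Paper.** Section 2 recalls PageRank and Section 3 defines the models and the problem. Section 4 treats local queries, and Section 5 adds global ones. Section 6 concludes. The proofs are in the Appendix.

## 2 PageRank

Let $G$ be a directed graph on $n$ nodes without parallel arcs, and let $\alpha\in(0,1)$. Paths may repeat nodes. The *weight* of a path $z_0\to\dots\to z_i$ is $\prod_{h<i}\alpha/\mathrm{out}(z_h)$, which is $1$ if $i=0$. Let $s_i(v)$ be the total weight of the $i$-arc paths ending in $v$, and let $s(v)=\sum_i s_i(v)$. The PageRank score of $v$ is
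$$P(v)=\frac{1-\alpha}{n}\,s(v).$$
As in [5], we keep this definition when $G$ has dangling nodes, since the usual preprocessing only rescales all scores by a common factor. The $i$-arc paths leaving any one node have total weight at most $\alpha^i$. We thus have
$$s(v)=1+\sum_{w\to v}\frac{\alpha\, s(w)}{\mathrm{out}(w)},\qquad \sum_v s_i(v)\le\alpha^i n. \tag{1}$$

Consider a set of nodes $K$ and a node $t\in K$. Let $c^t_K(w)$ be the total weight of the paths from $w$ to $t$ whose nodes after the first all lie in $K$. Let $A_t=\sum_{z\in K}c^t_K(z)$. Splitting each path at its last node outside $K$, if it has one, gives
$$s(t)=A_t+\sum_{w\notin K}c^t_K(w)\,s(w),\qquad c^t_K(w)=\frac{\alpha}{\mathrm{out}(w)}\sum_{y\in K:\,w\to y}c^t_K(y)\quad(w\notin K). \tag{2}$$

## 3 Graph Exploration, Advantage, and Problem Definition

This section describes the queries (Subsection 3.1), the ranking problem (Subsection 3.2), and our conventions on cost and prior knowledge (Subsection 3.3).

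### 3.1 Exploration Models

We follow [5]. An algorithm starts from the *target nodes* $v_1,\dots,v_k$ and can query only nodes it has discovered. A *local query* on $u$ returns a possibly random function of the arcs incident to $u$. The query $links(u)$ returns all those arcs, and so can simulate any other local query. For instance, it simulates $crawl(u)$, which returns a random child of $u$. The output of a *global query* does not depend on the arcs. The main example is $jump()$, which returns a uniformly random node. Only queries are charged; computation is free.

### 3.2 Ranking with a Given Advantage

Two targets are *$\epsilon$-separated* if their scores differ by a factor at least $1+\epsilon$. A ranking is *correct* if it lists every $\epsilon$-separated pair in decreasing order of score. An algorithm has *advantage* $\delta$ on an instance if it returns a correct ranking with probability $1/k!+\delta$.

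We fix $k\ge2$, $\alpha\in(0,1)$ and $\epsilon>0$, and assume $n$ is sufficiently large. All constants may depend on $k,\alpha,\epsilon$. In each statement, $C$ is a sufficiently large constant and $c$ a sufficiently small positive one. The parameter $p\in[(1-\alpha)/n,1]$ is a lower bound on the scores of the targets; its smallest value imposes no restriction. We write $S=\sum_t s(t)$, $A=\sum_tA_t$ and $c_K=\sum_tc_K^t$, where $t$ ranges over the targets.

Our algorithms *promote* at most one target, which they rank first. All other targets are ordered uniformly at random. If each target $t$ is promoted with probability $a_t$, any given ranking that starts with $v$ is returned with probability $(1+ka_v-\sum_ta_t)/k!$. Taking for $v$ a target of highest score,
$$\text{advantage}\ \ge\ \frac1{k!}\Big(ka_v-\sum_ta_t\Big). \tag{3}$$
If no two targets are $\epsilon$-separated, every ranking is correct, so we ignore this case when analysing algorithms. In the remaining case,
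$$k\,s(v)-S\ \ge\ s(v)-\min_ts(t)\ \ge\ \zeta S,\qquad\text{where }\zeta=\frac{\epsilon}{k(1+\epsilon)}. \tag{4}$$

### 3.3 Budgets and Awareness

An algorithm has *budget* $q$ if no execution makes more than $q$ queries. For expected cost, a linear dependence on $\delta$ cannot be improved: one can run a reliable algorithm with probability $O(\delta)$ and guess otherwise.

Unlike [5], we let algorithms know $n$ and $p$. This only strengthens the lower bounds. Moreover, with local queries alone and no knowledge of $n$ there is no trade-off to study. Take $k$ disjoint paths of $n/k$ nodes, ending in the targets. If no execution queries the far end of a path, we can attach parents to the far ends and force any of the $k!$ rankings without affecting the output. A positive advantage on all graphs thus requires $n/k$ queries in some execution.

## 4 Local Queries

This section proves a lower bound for local queries (Subsection 4.1), develops two exploration tools (Subsection 4.2), and uses them in a matching algorithm (Subsection 4.3). Both bounds are expressed through
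$$\lambda=\ln\frac1\alpha,\qquad L=\ln\frac nq,\qquad \mu=\min\Big\{2L,\ln\frac1p\Big\},\qquad \Phi=\frac1\lambda\int_0^\mu\min\{L,\,2L-x\}\,dx .$$
In particular, $\Phi=L\ln(1/p)/\lambda$ for $p\ge q/n$, and $\Phi=3L^2/(2\lambda)$ for $p\le(q/n)^2$.

### 4.1 Lower Bound

We place $\Theta(n)$ nodes behind a path that leads to a target, and hide each of the first nodes of the path among decoys. The decoys can have outdegree about $n/q$ and still be too hard to rule out by querying their children. At distance $j$ from the start of the path, we can then afford about $\min\{n,\alpha^jn^2/q\}$ decoys without disturbing the ranking. The algorithm must get past all of these levels, and its success probabilities multiply. Formally:

**Theorem 1.** *Choose $p\le c$ and $1\le q\le cn$. For any algorithm with budget $q$ that uses only local queries, there is an $n$-node instance such that:*

1. *every target has score between $p$ and $Cp$;*
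2. *the targets are pairwise $\epsilon$-separated;*
3. *the algorithm has advantage at most $\exp(-\Phi+CL\ln L)$.*

### 4.2 Exploring without Outdegrees

A $links$ query reveals the parents of a node but not their outdegrees, which determine how much they matter. All we have is the lower bound $\mathrm{seen}(w)$, the number of children of $w$ queried so far.

To make this bound useful we apply a *marking rule* with rate $\gamma\in(0,1]$. Each node is marked with independent probability $\gamma$ when it is discovered; the nodes already known when the rule starts count as discovered at that moment. All marked nodes are queried before any further query is made. Let
$$\Delta(\gamma)=\frac{16}{\gamma}\ln\frac2\gamma .$$
A query that is not due to the rule is *wasted* if it goes to a previously unqueried node $w$ with $\mathrm{seen}(w)\ge1$ and $\mathrm{out}(w)>\Delta(\gamma)\,\mathrm{seen}(w)$.

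**Lemma 1.** *Under the marking rule, the expected number of marked nodes and the expected number of wasted queries are both at most $\gamma n$. This holds for any adaptive choice of the other $links$ queries, even one made with knowledge of $G$.*

A greedy exploration then finds a set $K$ outside which no node has much influence on the targets.

**Lemma 2.** *Choose a constant $\eta\in(0,1)$ and an integer $1\le R\le n$. With at most $k+2R$ $links$ queries one can find a set $K$ of queried nodes, containing the targets, and a number $\theta\ge0$ such that:*

1. *$c_K(w)\le\theta$ for all $w\notin K$;*
2. *$\hat S=A+n\theta/(1-\alpha)$ is at least $S$;*
3. *if the targets have score at least $p$, then $\hat S\le XS$ with probability at least $1-\eta$, for an explicit $X=\Theta\big(\min\{1/p,\ (n/R)^2\ln(2n/R)\}\big)$.*

### 4.3 TrailRank

Our algorithm picks a target $t$ and propagates weight backwards from $K$, keeping a reweighted random sample of nodes at each step. The result $Y$ is an almost unbiased estimate of $s(t)$. A single value of $Y$ may be far from $s(t)$. However, if little of its mean comes from values above some cap $B$, promoting $t$ with probability $Y/B$ gives an advantage of order $S/B$. The parameters $\eta,R,\gamma,\ell,r,B$ are set in Appendix A.5. Below, $\|\cdot\|$ is the sum of the entries of a nonnegative vector.

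**Algorithm TrailRank.**

1. Compute $K$ and $\hat S$ by Lemma 2.
2. Forget all queries outside $K$, and restart the marking rule with rate $\gamma$. Pick a target $t$ uniformly at random. Let $W_{-1}$ equal $c_K^t$ on $K$ and $0$ elsewhere.
3. For $j=0,\dots,\ell$, define
$$U_j(w)=\frac{\alpha}{\mathrm{out}(w)}\sum_{y:\,w\to y}W_{j-1}(y),$$
except that $U_0=0$ on $K$. The *candidates* are the currently unqueried nodes with $U_j(w)>0$. For each of them the value $\bar U(w)=U_j(w)\,\mathrm{out}(w)/\mathrm{seen}(w)$ is known. Let $\sigma$ be the current sum of these values.
   - *Probe.* Repeat $r$ times, as long as $\sigma>0$: draw a candidate with probability $\bar U(w)/\sigma$ and query it.
   - *Select.* Set $\rho_j(w)=\min\{1,\ r/n+r\bar U(w)/\sigma\}$ for the remaining candidates, and $\rho_j(w)=1$ for the queried nodes. Select each of these nodes independently with probability $\rho_j(w)$, and query the selected candidates. Set $W_j(w)=U_j(w)/\rho_j(w)$ on the selected nodes and $W_j=0$ elsewhere.
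4. Let $Y=A_t+\sum_{j=0}^\ell\|W_j\|$. If $Y\le B$, promote $t$ with probability $Y/B$.

If steps 2 and 3 are about to exceed $q/2$ queries, the algorithm stops and promotes no target.

**Theorem 2.** *Choose $C\ln n\le q\le cn$. Given $n$ and $p$, TrailRank uses only $links$ queries, has budget $q$, and has advantage at least $\exp(-\Phi-CL\ln L)$ on every $n$-node instance whose targets have score at least $p$.*

Inverting the two bounds gives the cost of a prescribed advantage.

**Corollary 1.** *Let $\exp\big(-\frac{\ln^2n}{3\lambda}\big)\le\delta\le c$. The smallest budget with which local queries can guarantee advantage $\delta$ on all $n$-node instances is*
$$n\cdot\exp\Big(-\sqrt{\tfrac23\lambda\ln\tfrac1\delta}\ \pm\ O\big(\ln\ln\tfrac1\delta\big)\Big).$$

## 5 Local and Global Queries

This section gives a lower bound for models with global queries (Subsection 5.1) and an algorithm that almost matches it (Subsection 5.2).

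### 5.1 A Lower Bound for Every Model

Jumps defeat the construction of Theorem 1. A jump often lands on a decoy, whose children include a node of the hidden path, so levels can be skipped. We therefore put an intermediate layer between the decoys and the path, and conceal this layer in one side of a random bipartite graph. Only a few nodes are then adjacent to the path, and the next node of the path remains hard to find. Formally:

**Theorem 3.** *Choose $0<\delta\le1/2$ and an integer $q$ with*
$$1\le q\le e^{-C\sqrt{\ln(1/\delta)}}\min\{\delta/p,\ (\delta n^2)^{1/3}\}.$$
*For any algorithm with budget $q$ that uses local and global queries, there is an $n$-node instance such that:*

1. *every target has score between $p$ and $Cp$;*
2. *the targets are pairwise $\epsilon$-separated;*
3. *the algorithm has advantage less than $\delta$.*

### 5.2 An Almost Matching Algorithm

With jumps, random walks can replace the backward propagation of TrailRank.

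**Theorem 4.** *Choose $C\ln n\le q\le n$. There is an algorithm that, given $n$, uses $links$ and $jump$ queries, has budget $q$, and has advantage*
$$\Omega\Big(\min\Big\{1,\ \max\Big\{qp,\ \frac{q^3}{n^2\ln(2n/q)}\Big\}\Big\}\Big)$$
*on every $n$-node instance whose targets have score at least $p$. Advantage $\Omega(\min\{1,qp\})$ is achievable with $jump$ and $crawl$ alone.*

For $p\le\delta\le c$, a budget of $O(\min\{\delta/p,(\delta n^2\ln n)^{1/3}\}+\ln n)$ thus suffices. By Theorem 3, and since at least one query is needed, this is optimal within a factor $e^{O(\sqrt{\ln(1/\delta)})}\ln n=n^{o(1)}$.

The closing question of [5] is whether queries richer than $jump$ and $crawl$ help for very small scores. For constant advantage they do [6]. For $p\le\delta\le n^{-1/2}$, however, we have $\delta/p=O((\delta n^2)^{1/3})$. In this range $jump$ and $crawl$ are therefore optimal within $n^{o(1)}$ even for the smallest scores.

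## 6 Conclusions

For a crawler with a fixed budget, accepting a weaker guarantee saves much less than the bounds of [5] left room for. Without jumps, dividing the budget by a factor $x\le\sqrt n$ reduces the worst-case advantage to $x^{-\Theta(\log x)}$. The damping factor determines the leading constant in that exponent.

On the theoretical side, two gaps remain in the ranges we cover: a factor polylogarithmic in $1/\delta$ for local queries, and a factor $e^{O(\sqrt{\ln(1/\delta)})}\ln n$ when global queries are allowed. We have not addressed the case where $k$, $\alpha$ or $\epsilon$ varies with $n$.

## A Appendix

### A.1 Two Observations

Let $g(x)=\max\{0,\min\{L,2L-x\}\}$. This function is nonincreasing and at most $L$. Comparing a sum with an integral, every integer $\ell\ge0$ with $\ell\lambda=\mu\pm O(\ln L)$ satisfies
$$\sum_{j=0}^{\ell}g(j\lambda)=\Phi\pm O(L\ln L). \tag{5}$$

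Both lower bounds use $\kappa=\lceil2+2\epsilon\rceil$ and $u_0=2pn/(1-\alpha)^2$. Note that $u_0\ge2/(1-\alpha)$. Suppose that, for a permutation $\pi$ of $\{1,\dots,k\}$,
$$s(v_i)=\kappa^{\pi(i)}u+b_i,\qquad 0\le b_i\le u,\qquad u_0\le u<u_0/\alpha. \tag{6}$$
Then the scores of the targets lie between $p$ and $Cp$, and consecutive ones differ by a factor at least $\kappa/2\ge1+\epsilon$. Hence items 1 and 2 of Theorems 1 and 3 hold, and the only correct ranking is by decreasing $\pi$.

### A.2 Proof of Theorem 1

*The instance.* Let $M=\lfloor n/(4k\kappa^k)\rfloor$, and let $T$ be the largest integer such that $u=\alpha^{T+1}M$ is at least $u_0$. Since $p\le c$, we have $T\ge0$, and $T\lambda=\ln(1/p)\pm O(1)$. Set
$$d=\Big\lfloor\frac{M}{4q\lceil2L/\lambda\rceil}\Big\rfloor,\qquad \ell=\min\Big\{T,\Big\lfloor\frac{2\ln d}\lambda\Big\rfloor\Big\},\qquad h_j=\big\lfloor\min\{d,\alpha^jd^2\}\big\rfloor\quad(1\le j\le\ell).$$
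Since $q\le cn$, we have $2\le d\le n/q$ and $\ln d=L-O(\ln L)$. It follows that $h_j\ge1$, that $4q\ell d\le M$, and that $\ell\lambda=\mu\pm O(\ln L)$.

Draw $\pi$ uniformly at random. The graph has $k$ disjoint parts, and the $i$-th contains:

1. a path $z_0\to z_1\to\dots\to z_T=v_i$;
2. a pool of $\kappa^kM$ nodes, of which the first $\kappa^{\pi(i)}M$ point to $z_0$ and the rest are isolated;
3. for each $j=1,\dots,\ell$, a *level* of $2q$ groups, each with $h_j$ decoys and $d$ sinks. Every decoy points to $z_j$ and to all the sinks of its group.

This uses at most $k(T+1+2\kappa^kM)\le n$ nodes, and we add isolated nodes to reach $n$. For each part and each $1\le j\le\ell$, we independently and uniformly permute the identifiers of the parents of $z_j$, that is, of $z_{j-1}$ and the decoys of level $j$. All other identifiers are fixed.

The pool contributes $\kappa^{\pi(i)}u$ to $s(v_i)$. The path contributes at most $1/(1-\alpha)\le u/2$. The decoys contribute
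$$\sum_{j=1}^\ell 2qh_j\,\frac{\alpha^{T-j+1}}{d+1}\ \le\ 2q\ell d\,\alpha^{T+1}\ \le\ u/2 .$$
Thus (6) holds.

*The bound.* We may assume that the algorithm uses $links$, and we fix its coins. Consider one part and one level $j$. The node $z_j$ separates level $j$, the node $z_{j-1}$ and everything behind it from the targets. None of these nodes is therefore discovered before $z_j$ is queried. Just after that query, the permutation of level $j$ is still uniform.

From then on, let any query to a decoy or sink of level $j$ reveal the identifiers of its whole group. Before each query, fewer than $q$ groups have been revealed. As long as $z_{j-1}$ is unqueried, its identifier is thus uniform among more than $qh_j$ possibilities. Given the history up to the query of $z_j$, the probability of ever querying $z_{j-1}$ is then at most $q/(qh_j)=1/h_j$.

Consequently, the probability that $z_0$ is queried in some part is at most $k\prod_jh_j^{-1}$. Until this happens, the answers do not depend on $\pi$. The success probability is therefore at most $1/k!+k\prod_jh_j^{-1}$. The same bound holds after averaging over the coins, and hence holds on some fixed instance. Finally, $\ln h_j\ge g(j\lambda)-O(\ln L)$ and $\ell=O(L)$, so (5) gives $\sum_j\ln h_j\ge\Phi-O(L\ln L)$. ∎

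### A.3 Proof of Lemma 1

Each node receives at most one coin, which bounds the expected number of marked nodes. Write $\Delta=\Delta(\gamma)$, and consider a wasted query to a node $w$. Its outdegree $D$ exceeds $\Delta$.

If more than half of the children of $w$ are undiscovered, the query discovers more than $\Delta/2$ nodes. This happens at most $2n/\Delta\le\gamma n/2$ times.

Otherwise, at least $h=\lceil D/2\rceil$ children have been discovered. Among the first $h$ of them, at most $\mathrm{seen}(w)<D/\Delta\le\gamma h/2$ were marked. For a fixed $w$, the coins of its children in order of discovery are independent, because each coin is tossed after the identity of the discovered node is determined. By a Chernoff bound, this second case occurs for $w$ with probability at most $e^{-\gamma h/8}\le e^{-\gamma\Delta/16}=\gamma/2$. Summing over $w$ completes the proof. ∎

### A.4 Proof of Lemma 2

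Query the targets, start the marking rule with $\gamma=\eta R/(3n)$, and let $\Delta=\Delta(\gamma)$. Then perform $R$ rounds. In each round, let $K$ be the current set of queried nodes. For every $w\notin K$ with $\mathrm{seen}(w)\ge1$, compute
$$\bar c(w)=\frac{\alpha}{\mathrm{seen}(w)}\sum_{y\in K:\,w\to y}c_K(y)=c_K(w)\,\frac{\mathrm{out}(w)}{\mathrm{seen}(w)} .$$
Record the pair $(K,\max_w\bar c(w))$ and query a maximizer. At the end, return as $(K,\theta)$ the recorded pair with the smallest second entry.

There are two exceptions. If some round has no such $w$, return $(K,0)$. If more than $R$ nodes get marked, stop at once and return the set of targets with $\theta=1/(1-\alpha)$. The cost is at most $k+2R$.

We always have $c_K\le1/(1-\alpha)$, and hence $c_K(w)\le\bar c(w)\le1/(1-\alpha)$ wherever $\bar c$ is defined. This gives item 1, as well as $\theta\le1/(1-\alpha)$. Item 2 follows from (1) and (2).

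For item 3, note that $S\ge pn/(1-\alpha)$, so $n\theta\le S/p$. By Lemma 1 and Markov's inequality, with probability at least $1-\eta$ at most $R$ nodes are marked and at most $R/2$ queries are wasted. Suppose this happens and $\theta>0$. Then at least $R/2$ distinct nodes are queried in rounds that are not wasted. From each of them, the paths to the targets have total weight at least $\theta/\Delta$. Hence $S\ge R\theta/(2\Delta)$. Since $A\le S$, item 3 holds with
$$X=1+\frac1{1-\alpha}\min\Big\{\frac1p,\ \frac{2n\Delta}R\Big\}.\qquad∎$$

### A.5 Proof of Theorem 2

*Parameters.* Let $\eta=\zeta/(10k)$ and $R=\lfloor q/8\rfloor$, and take $X$ from Lemma 2. Set
$$\ell=\Big\lceil\frac{\ln(X/\eta)}\lambda\Big\rceil,\quad r=\Big\lfloor\frac{\eta q}{10(\ell+1)}\Big\rfloor,\quad\gamma=\frac{\eta r}{2n},\quad\Delta=\Delta(\gamma),\quad\Lambda=\frac{(\ell+1)^2}\eta,$$
$$\Gamma=\prod_{i=0}^\ell\Big(1+\frac nr\min\{1,\,2\Delta\Lambda\alpha^i\}\Big),\qquad B=\frac{\Gamma\hat S}\eta .$$
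Since $q\ge C\ln n$, we have $r\ge1$, and step 1 costs at most $q/2$. The budget is therefore respected.

We have $\ln X=\mu\pm O(\ln L)$, so $\ell=O(L)$ and $\ln\Lambda=O(\ln L)$. Both $\ln(n/r)$ and $\ln\Delta$ equal $L+O(\ln L)$. The logarithm of the $i$-th factor of $\Gamma$ is thus at most $g(i\lambda)+O(\ln L)$. By (5),
$$\ln(\Gamma X)\le\Phi+O(L\ln L).$$
It remains to prove that the advantage is $\Omega(1/(\Gamma X))$.

Fix the outcome of step 1 and the target $t$. For the analysis, let steps 2 and 3 run to completion. Let $\mathcal E$ be the event that they use at most $q/2$ queries and that $Y\le B$. Given $t$, the algorithm promotes it with probability $\mathbb E[Y\mathbf 1_{\mathcal E}]/B$.

*Trails.* A *trail* of length $\tau$ is a sequence $\omega=(w_0,\dots,w_\tau)$ with $w_0\notin K$, $c_K^t(w_0)>0$, and $w_j\to w_{j-1}$ for $1\le j\le\tau$. Its weight is
$$\mathrm{wt}(\omega)=c_K^t(w_0)\prod_{j=1}^\tau\frac{\alpha}{\mathrm{out}(w_j)}.$$
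By (2), $s(t)=A_t+\sum_\omega\mathrm{wt}(\omega)$. For $\tau\le\ell$, let $\xi_\omega=\prod_{j\le\tau}1/\rho_j(w_j)$ if each $w_j$ is selected in iteration $j$, and $\xi_\omega=0$ otherwise. Unfolding the definition of $W_j$ gives
$$Y=A_t+\sum_{\omega:\,\tau\le\ell}\mathrm{wt}(\omega)\,\xi_\omega .$$

Let $Q_\omega$ be the law of the execution in which $w_j$ is forced to be selected in iteration $j$ for every $j\le\tau$. Everything else is unchanged, including the division by $\rho_j$. In the probability of any execution, $\xi_\omega$ cancels exactly the factors of the forced selections. Hence $\mathbb E[\xi_\omega\mathbf 1_{\mathcal E}]=Q_\omega(\mathcal E)$, and
$$\mathbb E[Y\mathbf 1_{\mathcal E}]=A_t\Pr(\mathcal E)+\sum_{\omega:\,\tau\le\ell}\mathrm{wt}(\omega)\,Q_\omega(\mathcal E)\ \le\ s(t). \tag{7}$$

Call a trail *typical* if $\tau\le\ell$ and $s(w_j)\le\Lambda\alpha^{\tau-j}n$ for all $j\le\tau$.

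*If $\hat S\le XS$, the atypical trails weigh at most $2\eta S$.* By (1), the trails longer than $\ell$ weigh at most
$$\theta\sum_{i>\ell}\alpha^in\le\alpha^\ell\hat S\le\eta S.$$
Now fix $j\le\tau\le\ell$, and let $\psi(w)$ be the total weight of the trails of length $j$ with $w_j=w$. The sum $\sum_w\psi(w)s(w)$ is the weight of all trails of length at least $j$, so it is at most $S$. The trails of length $\tau$ with $w_j=w$ weigh $\psi(w)s_{\tau-j}(w)\le\psi(w)\alpha^{\tau-j}n$. If $s(w)>\Lambda\alpha^{\tau-j}n$, this is at most $\psi(w)s(w)/\Lambda$. Summing over such $w$ and over all pairs $(j,\tau)$ gives at most $(\ell+1)^2S/\Lambda=\eta S$.

*For typical $\omega$, we have $Q_\omega(\mathcal E)\ge1-3\eta$.* We work under $Q_\omega$ and bound three failure probabilities by $\eta$ each.

First, consider the cost. Each iteration makes at most $r$ probes and selects at most $2r+1$ candidates in expectation. The marking rule adds at most $\gamma n\le r$ expected queries overall. The expected cost is thus at most $5(\ell+1)r\le\eta q/2$, and the cost exceeds $q/2$ with probability at most $\eta$.

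Second, call iteration $j$ *good* if $\sigma\le2\Delta\|U_j\|$ after its probes. The candidates whose query would not be wasted have $\bar U(w)\le\Delta U_j(w)$. A probe made while $\sigma>2\Delta\|U_j\|$ is therefore wasted with probability at least $1/2$. By Lemma 1, the expected number of such probes over all iterations is at most $2\gamma n=\eta r$. Since $\sigma$ never increases within an iteration, an iteration that is not good contains $r$ such probes. So all iterations are good with probability at least $1-\eta$.

Third, we bound $Y$. Let
$$Z_j=A_t+\sum_{i=0}^j\|W_i\|+\langle U_{j+1},s\rangle\qquad(-1\le j\le\ell),$$
where $U_{\ell+1}$ is defined as in step 3. Then $Z_{-1}=s(t)$ and $Y\le Z_\ell$. By (1), $\langle W_j,s\rangle=\|W_j\|+\langle U_{j+1},s\rangle$ for $j\ge0$, so
$$Z_j-Z_{j-1}=\langle W_j-U_j,s\rangle.$$
Condition on the history up to the end of the probes of iteration $j$. Unforced selections are unbiased. The expected increment is therefore zero, unless $j\le\tau$ and $\rho_j(w_j)<1$. In that case $\rho_j(w_j)\ge\max\{r/n,\ rU_j(w_j)/\sigma\}$, and in a good iteration the expected increment is at most
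$$\frac{U_j(w_j)s(w_j)}{\rho_j(w_j)}\le\min\Big\{\frac nr\,U_j(w_j)s(w_j),\ \frac{2\Delta\|U_j\|\,s(w_j)}r\Big\}\le\frac nr\min\{1,2\Delta\Lambda\alpha^{\tau-j}\}\,Z_{j-1}.$$
The last step uses typicality, and the fact that $U_j(w_j)s(w_j)$ and $\|U_j\|$ are both at most $\langle U_j,s\rangle\le Z_{j-1}$.

Let $I_j$ indicate that iterations $0,\dots,j$ are good, with $I_{-1}=1$. It is determined before the selections of iteration $j$. For $j\le\tau$, the expectation of $Z_jI_j$ is thus at most that of $Z_{j-1}I_{j-1}$ times the factor of index $\tau-j$ in $\Gamma$. For $j>\tau$ it does not increase. Hence the expectation of $YI_\ell$ is at most $\Gamma s(t)\le\eta B$. By Markov's inequality, the probability that $I_\ell=1$ and $Y>B$ is at most $\eta$.

This proves $Q_\omega(\mathcal E)\ge1-3\eta$. The same argument with no forced selection gives $\Pr(\mathcal E)\ge1-3\eta$.

*The advantage.* If $\hat S\le XS$, then (7) and the two claims give, for every target,
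$$\mathbb E[Y\mathbf 1_{\mathcal E}]\ge(1-3\eta)(s(t)-2\eta S)\ge s(t)-5\eta S.$$
Given the outcome of step 1, target $t$ is promoted with probability $a_t=\mathbb E[Y\mathbf 1_{\mathcal E}]/(kB)$. By (4) and (7),
$$ka_v-\sum_ta_t\ \ge\ \frac{(\zeta-5k\eta)S}{kB}\ \ge\ \frac\zeta2\cdot\frac{\eta}{k\Gamma X}.$$
If instead $\hat S>XS$, then (7) still gives $ka_v-\sum_ta_t\ge-S/(kB)\ge-\eta/(k\Gamma X)$. This second case has probability at most $\eta$. Since $(1-\eta)\zeta/2-\eta\ge\zeta/4$, inequality (3) gives advantage $\Omega(1/(\Gamma X))$. ∎

### A.6 Proof of Corollary 1

Take $p=(1-\alpha)/n$ and $L_0=\sqrt{\frac23\lambda\ln(1/\delta)}$. By assumption, $L_0$ exceeds a large constant and is less than $0.48\ln n$. For a large constant $C'$, consider the two budgets with $L=L_0\pm C'\ln L_0$, up to rounding. Both lie between $\sqrt n$ and $cn$, so $\mu=2L$ and
$$\Phi=\frac{3L^2}{2\lambda}=\ln\frac1\delta\pm\Theta(C'L_0\ln L_0),$$
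with the same sign as in the choice of $L$. Theorem 1 rules out the smaller budget, and thus every budget below it. Theorem 2 shows that the larger one suffices. ∎

### A.7 A Search Game

Consider an $N\times N$ binary matrix drawn as follows. Choose a uniform row $z$, a uniform set $F$ of $m$ columns, and a uniform column $f\in F$. Row $z$ has a single $1$, in column $f$. Every other entry is $1$ independently with probability $\beta=1/(2q)$. A player makes at most $q$ queries, each revealing one row or one column, and is notified upon querying $z$.

**Lemma 3.**

1. *A player who is told $F$ queries $z$ with probability at most $\chi=2q/N+4q^2/(Nm)$.*
2. *A player who is not told $F$ queries $z$ or a column of $F$ with probability at most $q(m+2)/N$.*
3. *A player who interleaves $\ell$ independent games, and is told all the sets $F$, queries all the rows $z$ with probability at most $\chi^\ell$.*

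*Proof.* We may assume that the player is deterministic.

For item 1, fix $F$ and consider the decision tree that the player follows until notified. Let $\Pr_0$ be the law under which all entries are independent with mean $\beta$. Take a tree node $\nu$ at which a new row is queried. Conditioned on that row being $z$, and on the value of $f$, the two laws differ only in that row. At $\nu$, the row has been observed only in the columns already queried.

If $f$ is not among those columns, the conditional probability of reaching $\nu$ is at most $\Pr_0(\nu)/(1-\beta)^q\le2\Pr_0(\nu)$. Among the queried columns, at most one value of $f$ agrees with the observations. For that value the probability is at most $2\Pr_0(\nu)/\beta=4q\Pr_0(\nu)$.

Each pair $(z,f)$ has probability $1/(Nm)$, and $\sum_\nu\Pr_0(\nu)\le q$. Thus $z$ is queried before $f$ with probability at most $2q/N$, and after $f$ with probability at most $4q^2/(Nm)$.

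For item 2, we have just shown that $z$ is queried before any column of $F$ with probability at most $2q/N$. For the opposite order, fix $z$ and all the other rows. Until the player queries $z$ or a column of $F$, the game proceeds as if row $z$ were zero. That execution does not depend on $F$, so it meets $F$ with probability at most $qm/N$.

For item 3, let $V_j$ be the largest probability of eventually having queried $z$ in game $j$, given that game's transcript and remaining budget. Conditioned on the whole history, the games remain independent. A query to game $j$ changes only $V_j$, and by optimality does not increase it in expectation. Hence $\prod_jV_j$ is a nonnegative supermartingale. It starts at most at $\chi^\ell$, and equals $1$ when all games are won. ∎

### A.8 Proof of Theorem 3

*Parameters.* Set
$$\ell=\Big\lceil\sqrt{\ln\tfrac{8k}\delta}\,\Big\rceil,\quad N=\Big\lfloor\frac n{2k(2\ell+1)}\Big\rfloor,\quad m=\Big\lceil\frac{8e^\ell q^2}N\Big\rceil,\quad M=\big\lceil\alpha^{-2\ell-1}\max\{16k\ell m,\,u_0\}\big\rceil .$$
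Since $q\ge1$, we have $\delta\ge p$. So $\ell=O(\sqrt{\ln n})$ and $N=\Theta(n/\ell)$. Since $pn\ge1-\alpha$, we have $M\le e^{O(\ell)}(q^2/n+pn)$, and hence
$$qM/N\le e^{O(\ell)}(q^3/n^2+qp).$$
As $\ell=O(\sqrt{\ln(1/\delta)})$, for large $C$ the hypothesis on $q$ gives
$$\frac{2\kappa^kqM}N\le\frac\delta{8k},\qquad\frac{2q}N\le\frac{e^{-\ell}}2. \tag{8}$$
In particular $m\le\kappa^kM\le N$, and Lemma 3 applies with $\chi\le e^{-\ell}$. Let $T$ be the largest integer such that $u=\alpha^{T+2\ell+1}M$ is at least $u_0$. Then $0\le T=O(\ln n)$.

*The instance.* Draw $\pi$ uniformly at random. The graph has $k$ disjoint parts, drawn independently given $\pi$. The $i$-th contains:

1. a path of $T$ arcs from a node $z_{\ell+1}$ to $v_i$;
2. for each $j=1,\dots,\ell$, a *level* of $N$ row nodes and $N$ column nodes. Its arcs from rows to columns are given by an independent copy of the matrix of Appendix A.7, with special row $z_j$ and special set $F_j$. Every node of $F_j$ points to $z_{j+1}$;
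3. a level $0$ of $N$ nodes, with a uniformly random ordered subset $F_0$ of size $\kappa^kM$. The first $\kappa^{\pi(i)}M$ nodes of $F_0$ point to $z_1$.

This uses at most $n/2+k(T+1)\le n$ nodes, and we add isolated nodes to reach $n$.

Level $0$ contributes $\kappa^{\pi(i)}u$ to $s(v_i)$, and the final path contributes at most $1/(1-\alpha)\le u/2$. Let $b$ be the contribution of levels $1,\dots,\ell$ to $s(z_{\ell+1})$. Each $z_j$ and each node of $F_j$ adds at most $1$ to $b$. Any other row of level $j$ adds at most the fraction of its children that lie in $F_j$, or nothing if it has no children. That fraction has mean at most $m/N$. Hence $\mathbb E[b]\le\ell(2m+1)\le3\ell m$.

Let $\mathcal G$ be the event that $b\le8k\ell m$ in all parts. It is independent of $\pi$, and by Markov's inequality it has probability at least $1/2$. On $\mathcal G$ we have $\alpha^Tb\le u/2$, so (6) holds.

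*The bound.* The node set is fixed, so the algorithm can simulate global queries by itself. We allow it to call $links$ on any node, and we fix its coins. Say that it *hits* a part if it queries $z_1$ or a node of $F_0$ in that part. Until some part is hit, the answers do not depend on $\pi$. We bound the probability of hitting a given part, with $\pi$ and the other parts fixed.

For $1\le j\le\ell$, call a query *premature at level $j$* if it goes to $F_j\cup\{z_j\}$ before $z_{j+1}$ has been queried. Call it premature at level $0$ if it goes to $F_0$ before $z_1$ has been queried.

Suppose that the first premature query is at level $j\ge1$. Then no earlier query went to $z_{j+1}$, $F_j$, $z_j$ or $F_{j-1}$. Outside level $j$, only $z_{j+1}$ and nodes of $F_{j-1}$ are adjacent to that level. So, with the other levels fixed, the algorithm has so far acted as a player of the game of level $j$ who is not told $F_j$. By item 2 of Lemma 3, this case has probability at most $q(m+2)/N$.

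Before a first premature query at level $0$, no answer depends on $F_0$, so that case has probability at most $q\kappa^kM/N$. Since $\ell(m+2)\le M$, by (8) the probability of any premature query is at most $\delta/(8k)$.

If the part is hit with no premature query, then all of $z_1,\dots,z_\ell$ are queried. A player of the $\ell$ games who is told $F_0,\dots,F_\ell$ can simulate the algorithm until its first premature query. Indeed, the parents of $z_j$ are known to the player, and when a node of $F_j$ is queried, $z_{j+1}$ has already been identified. By item 3 of Lemma 3, this case has probability at most $e^{-\ell^2}\le\delta/(8k)$.

Summing over the parts, a hit occurs with probability at most $\delta/4$, and thus with probability at most $\delta/2$ given $\mathcal G$. Given $\mathcal G$ and no hit, the output is independent of $\pi$. Given $\mathcal G$, the success probability is therefore at most $1/k!+\delta/2$. Averaging over the coins, some fixed instance in $\mathcal G$ gives the algorithm advantage at most $\delta/2$. ∎

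### A.9 Proof of Theorem 4

Apply Lemma 2 with $\eta=1/2$ and $R=\lfloor q/8\rfloor$, at a cost of at most $q/2$. Then run $J=\lfloor(1-\alpha)q/16\rfloor$ independent trials. Each trial names at most one target, as follows.

- With probability $A/\hat S$, it names a random target, choosing $t$ with probability $A_t/A$.
- Otherwise, it draws $i\ge0$ with probability $(1-\alpha)\alpha^i$, jumps, and takes $i$ random steps, giving up if it must leave a dangling node. If the walk ends at a node $w\notin K$, it queries $w$ and names each $t$ with probability $c^t_K(w)/\theta$. These probabilities sum to at most $1$ by Lemma 2.

The walk ends at $w$ with probability $(1-\alpha)s(w)/n$. By (2) and the definition of $\hat S$, a trial names $t$ with probability exactly $s(t)/\hat S$.

We promote the first target named, if any. Then $a_t=\phi\,s(t)/S$, where $\phi=1-(1-S/\hat S)^J$. By (3) and (4), the advantage is at least $\zeta\phi/k!\ge0$ for every outcome of Lemma 2. With probability at least $1/2$ we have $\hat S\le XS$, and then $\phi\ge\frac12\min\{1,J/X\}$. The value of $X$ gives the claimed advantage, which is $\Omega(1/n)$.

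It remains to enforce the budget. A trial costs at most $2(i+1)$ queries. Draw the $J$ values of $i$ in advance. The sum of the values $i+1$ is the number of tosses of a coin with bias $1-\alpha$ needed to obtain $J$ heads. By a Chernoff bound, it exceeds $q/4$ with probability $e^{-\Omega(q)}\le n^{-2}$. In that event we guess, which changes the advantage by at most $n^{-2}$.

For the last claim of the theorem, skip Lemma 2 and let each trial be a walk as above, performed with $jump$ and $crawl$. The trial names the endpoint of the walk if it is a target. The same analysis applies with $\hat S=n/(1-\alpha)\le S/p$. ∎
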